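# Unbiased U-Statistics for Truncated and Censored Data: Existence, Construction and the Least Possible Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a complete sample, the U-statistic is the best unbiased estimator of its parameter. We determine how much of this property survives truncation and censoring. For any known scheme of grouping, censoring and truncation, we give a necessary and sufficient condition for a bounded kernel to admit an unbiased estimator. For left truncated and right censored data, we prove that one design can reproduce another exactly if and only if it has at least as much Fisher information. This leads to a U-statistic that is exactly unbiased, range preserving and asymptotically efficient. If censoring times are not recorded after failure, no nonconstant kernel admits an unbiased estimator. The least worst-case bias is then of order $n^{-2r}$, where the integer $r$ is read off the kernel, and we find the sharp trade-off with variance. The results are applied to registries with many centres and to competing risks.

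## 1. Introduction

Lifetime data are seldom complete. A subject comes under observation at age $L$ only if its lifetime $X$ exceeds $L$, and is followed at most until age $C$. The first restriction is left truncation and the second is right censoring. We call $[L,C]$ the window of the subject.

Two examples motivated the U-statistics of Sudheesh, Anjana and Xie (2021). In the transformer study of Hong et al. (2009), records run from 1980 to 2008. The installation date fixes the window of every unit, including those that failed. No unit is followed from installation for more than 28 years, yet much longer lifetimes are of interest. Can their parameters be estimated without bias?

The second example is a bone marrow transplant registry. Here we never learn when a patient who died would have dropped out. Bias matters when estimates from many small centres are averaged, because averaging reduces only the variance. How small can the bias be made?

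For complete data, Halmos (1946) showed that a functional has an unbiased estimator exactly when it is a polynomial of degree at most $n$, and that the U-statistic has minimum variance. Hoeffding (1948) gave the limit theory. Kaplan and Meier (1958) contrasted their product-limit estimator with the reduced-sample estimator, which is unbiased but inefficient. Stute (1994) studied the bias of Kaplan–Meier integrals. Limit theorems for censored U-statistics are due to Bose and Sen (2002), Datta et al. (2010) and Fernández and Rivera (2020). For truncation, see Tsai et al. (1987) and Stute and Wang (2008).

The weighted statistic of Sudheesh et al. (2021) is unbiased when the weights and the number of subjects lost to truncation are known. Their estimated weight equals one when nobody is censored, so it does not correct for truncation. They leave double and interval censoring as open problems. To our knowledge, neither an existence criterion for unbiased estimators nor the least attainable bias was known for these models.

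Section 2 gives the existence criterion, the comparison of designs and the new U-statistic. Section 3 treats unrecorded censoring times. Section 4 considers competing risks and the transformer data. Section 5 concludes with some open problems. All proofs are in the Appendix.

## 2. Proposed U-statistics

Let $Z=(X,J)$ consist of a lifetime $X>0$ and a cause of failure $J$ with finitely many values. Its law $F$ is unknown. Write $S(t)=F(X>t)$ and $F_t=F(\cdot\mid X>t)$. For a bounded measurable symmetric kernel $h$ of degree $m$, put
$$h[\mu_1,\dots,\mu_m]=\int h\,d\mu_1\cdots d\mu_m,\qquad \theta(F)=h[F,\dots,F].$$

### 2.1 Existence

We first use the general scheme of Turnbull (1976). Subject $i$ has a known truncation set $B_i$ and finitely many known disjoint censoring sets inside $B_i$. The variables $Z_1,\dots,Z_n$ are independent with laws $F(\cdot\mid B_i)$. If $Z_i$ falls in a censoring set, only that set is reported. Otherwise $Z_i$ is observed exactly. A statistic is unbiased if its mean is $\theta(F)$ whenever all $F(B_i)>0$.

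A *direction* is a finitely supported signed measure $\mu$ of total mass zero. Let $\deg(\mu)$ be the largest degree of the polynomial $\lambda\mapsto\theta(F+\lambda\mu)$ over finitely supported laws $F$. Subject $i$ *sees* $\mu$ if $\mu$ gives nonzero mass to one of its censoring sets, or to a point that it would observe exactly. Define the capacity
$$\operatorname{cap}(\mu)=\#\{i:\ \mu(B_i)=0\text{ and subject }i\text{ sees }\mu\}.$$

**Theorem 2.1.** *The functional $\theta$ has an unbiased estimator if and only if $\deg(\mu)\le\operatorname{cap}(\mu)$ for every direction $\mu$. In that case it has a bounded one.*

For complete data every nonzero direction has capacity $n$, and we recover the condition of Halmos. For windows $[L_i,C_i]$, with $L_i<C_i\le\infty$, we have $B_i=\{X>L_i\}$ and one censoring set $\{X>C_i\}$. Put
$$D(t)=\#\{i:L_i\le t<C_i\}.$$

**Corollary 2.1.**

1. *Under left truncation and right censoring, $\theta$ has an unbiased estimator if and only if, for every $t\ge0$, all directions supported on $\{X>t\}$ have degree at most $D(t)$.*
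2. *Under double censoring without truncation, with exact observation on $(l_i,r_i]$, all kernels of degree $m$ admit unbiased estimators if and only if every $t>0$ lies in at least $m$ of these intervals.*
3. *Under interval censoring without truncation or causes, $S(t_1)\cdots S(t_m)$, with all $t_j>0$, has an unbiased estimator if and only if there are distinct subjects $i_1,\dots,i_m$ with $i_j$ inspected at $t_j$.*

### 2.2 Comparison of designs

A *design* $W$ is a finite list of windows. Let $Y(t)=\#\{i:L_i\le t<\min(X_i,C_i)\}$ be the number at risk just after $t$. Put $y(t)=E_FY(t)$ and
$$N(s,t)=\#\{i:s\le L_i\le t<C_i\}.$$
Primes refer to a second design $W'$. Here $F$ ranges over the laws with $S>0$ at all entry times of both designs.

**Theorem 2.2.** *The following are equivalent.*

- (a) *$N(s,t)\ge N'(s,t)$ for all $0\le s\le t$.*
- (b) *$y(t)\ge y'(t)$ for all $t$ and $F$.*
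- (c) *Some randomized function of the data of $W$ has exactly the law of the data of $W'$, for every $F$.*
- (d) *For some $\eta<1$, some such function has this law to within total variation distance $\eta$, for every $F$.*
- (e) *Every functional with an unbiased estimator under $W'$ has one under $W$.*

For continuous $X$, let $\Lambda(dz)=F(dz)/S(x)$ be the hazard measure, where $z=(x,j)$. The Fisher information for the perturbation $(1+\epsilon u)\Lambda$ is $\int u^2y\,d\Lambda$. Thus (b) compares Fisher informations, whereas (c) is the order of Blackwell (1953), which compares risks in every decision problem. A similar coincidence is known for linear normal experiments (Hansen and Torgersen, 1974). For comparisons under right censoring alone, see Goel (1988).

The function in (c) is built by a *relay*, which is related to Efron's (1967) redistribution to the right. Create an artificial subject, called a *copy*, for each window of $W'$. A copy is *active* from its entry until it fails or is censored. An *epoch* is time zero or a time when a subject or copy enters, fails or is censored. At each epoch, attach the active copies to distinct subjects at risk. The choice may use the windows, the past and independent randomization. Until the next epoch, a copy fails when its subject does, and from the same cause.

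Fix a horizon $\tau\le\infty$ and put $D_*=\min_{t<\tau}D(t)$. By Theorem 2.2, the data yield exactly $D_*$ independent lifetimes followed from birth to $\tau$. One more cannot be produced even approximately.

### 2.3 The estimator

From now on, $h$ does not distinguish between points whose lifetimes exceed $\tau$. Assume $D_*\ge m$. By Theorem 2.2, this is necessary for all such kernels of degree $m$ to be estimable without bias.

Run a relay with $m$ copies on $[0,\tau]$. For $s\le t<\tau$, let
$$R_s(t)=\#\{i:L_i\le t<C_i,\ \text{subject }i\text{ has not failed by time }s\}.$$
Suppose that $k$ copies are active at epoch $s$. Call a subject $i$ at risk *critical* if $R_s(t)=k$ for some $t$ with $s\le t<\min(C_i,\tau)$. Attach copies to all critical subjects, and attach the remaining copies to a fresh simple random sample of the other subjects at risk. Process tied failures one at a time in random order, before any entries and censorings at that time. Define
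$$U=E\{h(Z'_1,\dots,Z'_m)\mid\text{data}\},\tag{1}$$
where $Z'_1,\dots,Z'_m$ are the outcomes of the copies.

The weights in (1) are explicit. Suppose that $Y$ subjects are at risk just before a failure and $c$ of them are critical. The failure is passed to a copy with probability one if the subject is critical, and with probability $(k-c)/(Y-c)$ otherwise. For complete data, $U$ is Hoeffding's statistic. For $m=1$, it is the product-limit integral if no subject becomes critical.

For continuous $X$, put $h_1(z)=h[\delta_z,F,\dots,F]$ and
$$a(z)=mS(x)\{h_1(z)-F_x(h_1)\}.$$
Let $M_i$ be the compensated counting measure of the observed failure of subject $i$, and set
$$\mathcal L=\sum_i\int_{x\le\tau}\frac{a(z)}{y(x)}\,M_i(dz),\qquad \sigma^2=\operatorname{Var}\mathcal L=\int_{x\le\tau}\frac{a^2(z)}{y(x)}\,\Lambda(dz).$$

**Theorem 2.3.** *Let $D_*\ge m$.*

1. *$U$ is well defined and unbiased, and $\inf h\le U\le\sup h$.*
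2. *If all $C_i=\tau$, then $U$ is the uniformly minimum variance unbiased estimator.*
3. *Let $X$ be continuous and $S(\tau)>0$. Every unbiased estimator has variance at least $\sigma^2$, and*
$$\operatorname{Var}U-\sigma^2=E(U-\theta-\mathcal L)^2\le A/D_*^2,$$
*where $A$ depends only on $m$, $\|h\|_\infty$ and $S(\tau)$. Along any sequence of designs with $D_*\sigma\to\infty$, $(U-\theta)/\sigma$ converges in distribution to $N(0,1)$.*

## 3. Unrecorded censoring times

Now let $(L,C)$ have an unknown law $G$, with $L<C$, and be independent of $Z$. We have $n$ independent subjects sampled conditionally on $X>L$. For each we observe $L$, together with $Z$ if $X\le C$, and with $C$ otherwise. Fix $0<\gamma<1$. Let $\mathcal P$ consist of all $(F,G)$ such that
$$G(L\le t<C)\ge\gamma,\qquad 0\le t<\tau.$$

Let $h$ be nonconstant. Its *order* $r$ is the least number of survivors that can leave its value undecided. Precisely, $r$ is the least integer with the following property: for some $t_0\in(0,\tau)$ and some $z_{r+1},\dots,z_m$ with lifetimes at most $t_0$, the kernel is not constant as $z_1,\dots,z_r$ range over $\{X>t_0\}$. Then $1\le r\le m$. Survival probabilities and restricted means have order one. The kernel $\min(X_1,X_2,\tau)$ has order two.

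The least worst-case bias at variance $v$ is
$$b_n(v)=\inf\Big\{\sup_{\mathcal P}|ET-\theta(F)|:\ \sup_{\mathcal P}\operatorname{Var}T\le v\Big\}.$$
The constants in this section depend only on $h$ and $\gamma$.

**Theorem 3.1.** *There is a constant $A_0$ such that, for $n\ge A_0$ and $A_0/n\le v\le\infty$,*
$$b_n(v)\asymp\big[n\min\{n,\log(n^2v)\}\big]^{-r}.$$
*In particular, no unbiased estimator exists at any sample size. The least bias is of order $n^{-2r}$, and the least bias at variance $A_0/n$ is of order $(n\log n)^{-r}$.*

The lower bound holds even without truncation. For comparison, the Kaplan–Meier estimator of $S(\tau)$ has worst-case bias at least of order $1/n$ (Remark A.1).

**Corollary 3.1.** *Consider $K\ge1$ independent centres, each with $n\ge A_0$ subjects and its own $(F^{(k)},G^{(k)})\in\mathcal P$. The minimax root mean squared error for $K^{-1}\sum_k\theta(F^{(k)})$ is of order*
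$$(Kn)^{-1/2}+\big[n\min\{n,\log(Kn)\}\big]^{-r}.$$

Hence averaging the Kaplan–Meier estimators of the centres is not rate optimal when $n\to\infty$ and $K/n\to\infty$.

The lower bounds use moment matching, as in Lepski et al. (1999) and Wu and Yang (2016). Zeng et al. (2024) use that method for treatment effects with many strata. The upper bound adapts the quadratic saving of quantum search (Boyer et al., 1998) in its polynomial form (Beals et al., 2001). No result from quantum computing is needed.

## 4. Test for competing risks

### 4.1 Test statistic

To test the independence of $X$ and $J$, Sudheesh et al. (2021) compare the causes of the longest and third longest of four lifetimes. Let $h$ be their symmetrized kernel, set to zero if some lifetime exceeds $\tau$. Then $\theta=0$ under independence.

If the windows are recorded and $D_*\ge4$, the statistic (1) is exactly unbiased under the null hypothesis and under every alternative. Under independence, the observed causes are exchangeable given the observed times, so the usual permutation argument gives a test of exact level. If the windows are not recorded, Theorem 3.1 applies with $r=1$.

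### 4.2 Data analysis

Consider the 100 transformer records in Table 4 of Sudheesh et al. (2021). Seventy units have $L=0$ and $19\le C\le28$. Thirty have $16\le L\le20$ and $C=L+28$, and seven of these have $C=48$. Thus $D_*=30$ for $\tau=44$, and $D_*=7$ for $\tau=48$.

The design therefore yields exactly 30 independent lifetimes followed from installation to age 44. Every kernel of degree at most seven has an unbiased estimator up to age 48, twenty years beyond the longest single window.

## 5. Conclusion

We have characterized the bounded kernels that admit unbiased estimators under a known scheme of truncation and censoring. For recorded windows, we found the complete ordering of designs and an efficient unbiased U-statistic. For unrecorded censoring times, we found the sharp order of the least bias.

Some problems remain. The estimator in the proof of Theorem 3.1 is not designed for computation, and we have not found the sharp dependence on $\gamma$. For double and interval censoring, we have settled existence but not the efficient choice among unbiased estimators. Unbounded kernels also need further study.

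## Appendix

We repeatedly use polarization: a symmetric kernel is determined pointwise by its integrals against powers of finitely supported laws.

### Proof of Theorem 2.1

Let $V_i$ be the space of bounded measurable functions that vanish outside $B_i$ and are constant on each censoring set of subject $i$. For laws on a fixed finite set $\Omega$, the means of statistics are exactly the finite sums of products
$$\prod_{i=1}^n\frac{F(\phi_i)}{F(B_i)},\qquad\phi_i\in V_i.\tag{2}$$

*Necessity.* Fix $\mu$ and a law $F$ at which $\deg(\mu)$ is attained. After a small perturbation, the finite support of $F$ contains that of $\mu$ and meets every $B_i$. Unbiasedness expresses $\theta(F+\lambda\mu)$ as a sum of products (2) for small $\lambda$, and hence as an identity of rational functions. As $\lambda\to\infty$, the $i$th factor is $O(\lambda)$ if $i$ is counted in $\operatorname{cap}(\mu)$, and $O(1)$ otherwise. So $\deg(\mu)\le\operatorname{cap}(\mu)$.

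*Sufficiency on a finite set.* We use the following result of Conca and Herzog (2003, Lemma 3.2). If $I_1,\dots,I_n$ are nonzero ideals generated by linear forms in a real polynomial ring, then
$$I_1\cdots I_n=\bigcap_{\emptyset\ne A\subset\{1,\dots,n\}}\Big(\sum_{i\in A}I_i\Big)^{|A|}.\tag{3}$$

Let $\Omega$ meet every $B_i$, and regard functions on $\Omega$ as linear forms in the masses of $F$. Put $b_0=F(\Omega)$, $b_i=F(B_i)$ and $P=h[F,\dots,F]$. We may assume $P\neq0$. Define
$$R=P\,b_0^{-m}\,b_1\cdots b_n.$$

For a nonzero space $V$ of linear forms, choose coordinates that begin with a basis of $V$. Let $\operatorname{ord}_V$ of a polynomial be the least total degree of its monomials in these first coordinates. It is the exponent of the highest power of the ideal $(V)$ containing the polynomial. It is additive on products, and so extends to rational functions. We claim that
$$\operatorname{ord}_VR\ge\#\{i:V_i\subset V\}.\tag{4}$$

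If $b_0\notin V$, this holds because $b_i\in V_i$. If $b_0\in V$, the measures annihilated by $V$ are directions, and they change only the remaining coordinates. For a generic such $\mu$,
$$m-\operatorname{ord}_VP\le\deg(\mu)\le\operatorname{cap}(\mu)=\#\{i\ge1:b_i\in V\}-\#\{i:V_i\subset V\}.$$
This is (4).

Taking $V=\mathbb Rb_0$ shows that $R$ is a polynomial. It is homogeneous of degree $n$. By (3) and (4), it is a sum of products $\prod_iF(\phi_i)$ with $\phi_i\in V_i$. Hence $\theta$ is a sum of terms (2).

*The general case.* Let $E_1,\dots,E_q$ be the cells of the partition generated by all truncation and censoring sets. Choose $z_k\in E_k$, and put $p_k=F(E_k)$ and $\nu_k=F|_{E_k}-p_k\delta_{z_k}$. Multilinear expansion gives a finite sum
$$P=\sum_lP_l(p)\,\Phi_l(\nu),$$
where each $\Phi_l$ is the integral of a bounded function against a product of measures $\nu_k$. We may take the $\Phi_l$ linearly independent. By polarization, they remain independent for measures on some finite set $\Omega$ containing all the $z_k$.

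On $\Omega$, each form in $V_i$ is the sum of a form in $p$ that belongs to $V_i$ and of forms in those $\nu_k$ whose cells subject $i$ observes exactly. Expand the representation of $R$ accordingly. Keep the terms that have the same degree as $\Phi_l$ in each $\nu_k$. Then apply a linear functional, on polynomials in $\nu$, that is one on $\Phi_l$ and zero on the other $\Phi_{l'}$.

This expresses $P_l\,b_0^{-m}b_1\cdots b_n$ as a linear combination of products $\prod_{i\notin A}F(\phi_i)$, with $\phi_i\in V_i$ constant on cells. In each product, the subjects in $A$ are matched one to one with the factors $\nu_k$ of $\Phi_l$, and each observes its cell exactly. The identity involves only $p$, so it holds for every $F$.

Thus $P_l\Phi_l$ is a linear combination of terms
$$\frac{\Phi_l(\nu)}{\prod_{i\in A}F(B_i)}\ \prod_{i\notin A}\frac{F(\phi_i)}{F(B_i)}.$$
Replace each matched $\nu_k/F(B_i)$ by $1\{Z_i\in E_k\}(\delta_{Z_i}-\delta_{z_k})$, and each other factor by $\phi_i(Z_i)$. By independence, the result is a bounded unbiased estimator. ∎

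### Proof of Corollary 2.1

(1) Take a finite set in $\{X>t\}$ that supports a direction of maximal degree. Add a point just after $t$ and a point beyond all finite endpoints. A generic direction on this set has maximal degree and capacity $D(t)$. Conversely, given $\mu\ne0$, take $t$ just below the first lifetime in its support. Then $\operatorname{cap}(\mu)\ge D(t)$.

(2) A direction is seen by every subject whose interval contains one of its atoms. For the converse, use $h=\prod_j1\{x_j=t\}$ and $\mu=\delta_t-\delta_{t'}$, with $t'$ just below $t$.

(3) A direction can change $S$ at any prescribed subset of the finitely many relevant times, and leave it unchanged at the others. The criterion is therefore the condition in Hall's marriage theorem. ∎

### The relay

**Lemma A.1.** *Run a relay to the end, or until the first epoch $s$ at which the active copies outnumber the subjects at risk. Complete the active copies by independent draws from $F_s$, and the copies not yet entered by draws from $F_{L'_j}$. The result has the law of the data of $W'$.*

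*Proof.* Given the history at an epoch $s$, the subjects under observation at $s$ that have not failed have independent values with law $F_s$.

Fix a bounded function of the data of $W'$. Let $H_s$ be its conditional mean if the copies are completed at $s$ as in the statement. Let $s'$ be the next epoch. Instead of using new draws, complete the copies active at $s$ with the true values of their subjects. The resulting variable has conditional mean $H_s$ given the history at $s$, and $H_{s'}$ given the history at $s'$. So $H$ is a martingale along the epochs, whose number is bounded. Its initial value is the mean under $W'$. ∎

### Proof of Theorem 2.2

*(a) implies (c).* At each epoch, sort the subjects at risk and the active copies by decreasing censoring time, and match them in this order.

For $t\ge s$, let $A_s(t)$ count the subjects at risk just after $s$ with $C_i>t$. Let $A'_s(t)$ count the corresponding copies. Let $N(s+,t)$ count the windows with $s<L_i\le t<C_i$. We show that
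$$\Sigma_s(t)=A_s(t)-A'_s(t)+N(s+,t)-N'(s+,t)\ge0.\tag{5}$$
At $t=s$, this says that the relay can continue. At $s=0$, it follows from (a).

Let $s'$ be the next epoch and let $t\ge s'$. Then $\Sigma_{s'}(t)$ is obtained from (5) by removing the failures at $s'$ from the first two counts.

- If $A_s(t)\le A'_s(t)$, every counted subject carries a counted copy. The difference therefore cannot decrease.
- If $A_s(t)>A'_s(t)$, every counted copy is on a counted subject. The first difference therefore stays nonnegative, and the second is nonnegative by (a).

This proves (5), and Lemma A.1 gives (c).

Clearly (c) implies (d) and (e). Also (a) implies (b) by summation by parts, since
$$y(t)=\sum_i1\{L_i\le t<C_i\}\,S(t)/S(L_i)$$
and $1/S$ is nondecreasing.

*The converses.* Suppose $N(s,t)<N'(s,t)$. Choose $t'>t$ so that no endpoint lies in $(t,t']$. Let $F$ put mass $1-\epsilon$ just below $s$, after all earlier endpoints; omit this mass if $s=0$. Distribute a fraction $1-q$ of the remaining mass according to a law $Q$ on $(t,t')$. Put the rest at a point beyond $t'$ and all finite endpoints. As $\epsilon\to0$, the numbers at risk just after $t$ converge to $N(s,t)$ and $N'(s,t)$. So (b) fails.

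Let $Q$ be a point mass. The product of $S(t')/S(L'_j)$ over the windows counted in $N'(s,t)$ has an unbiased estimator under $W'$, and equals $q^{N'(s,t)}$. The mean of any statistic under $W$ is a polynomial in $(\epsilon,q)$. At $\epsilon=0$, it has degree at most $N(s,t)$ in $q$. So (e) fails.

Finally, let $Q$ be uniform on a large number of points drawn independently and uniformly from $(t,t')$, and let $\epsilon$ and $q$ be small. With probability close to one, $W'$ reveals $N'(s,t)$ distinct atoms of $Q$, while $W$ reveals at most $N(s,t)$. Given the data of $W$, the unseen atoms are still uniform, so a randomized function produces one with probability zero. The total variation distance, averaged over $Q$, is thus arbitrarily close to one. So (d) fails. ∎

### Proof of Theorem 2.3

(1) Random tie breaking amounts to stretching each atom of $X$ into an interval. The rule uses only the order of events, so we may assume that failures occur singly.

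We check that $R_s(t)\ge k$ for all $t\in[s,\tau)$. This holds initially. While it holds, $Y(s)=R_s(s)\ge k$. There are also at most $k$ critical subjects, since all of them are counted at the first $t$ with $R_s(t)=k$. So the attachment is possible.

If a subject carrying a copy fails, $k$ drops by one and $R_s(t)$ drops by at most one. Any other subject is not critical, so its failure lowers $R_s(t)$ only where $R_s(t)>k$. The inequality is therefore preserved, and Lemma A.1 proves the claim.

(2) If all $C_i=\tau$, then $R_s(t)\ge Y(s)$, so critical subjects occur only when $Y(s)=k$. Every failure is thus passed on with probability $k/Y$. Hence $U$ depends only on the entry times and the unordered outcomes.

The unordered outcomes are sufficient, because given them all admissible assignments to subjects are equally likely. Let $w$ count the admissible permutations. If a symmetric statistic $T$ always has mean zero, then $\int Tw\,dF^{\otimes n}=0$, and polarization gives $Tw=0$. So the unordered outcomes are complete, and the Lehmann–Scheffé theorem applies.

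(3) Note that $y(t)\ge S(\tau)D(t)$. Perturb $\Lambda$ to $(1+\epsilon a/y)\Lambda$ on $\{x\le\tau\}$. The likelihood ratio has bounded derivatives in $\epsilon$, the score is $\mathcal L$, and the derivative of $\theta$ is $\sigma^2$. Hence every unbiased $T$ of finite variance satisfies $\operatorname{Cov}(T,\mathcal L)=\sigma^2$. Therefore
$$\operatorname{Var}T=\sigma^2+E(T-\theta-\mathcal L)^2.$$

Let $\zeta_j(t)=\delta_{Z'_j}$ if copy $j$ has failed by $t$, and $\zeta_j(t)=F_t$ otherwise. Its increments are $(\delta_z-F_x)M'_j(dz)$, where $M'_j$ is the compensated failure measure of the copy. The product rule for $h[\zeta_1,\dots,\zeta_m]$ gives
$$h(Z'_1,\dots,Z'_m)-\theta=\sum_i\int_{x\le\tau}\chi_i(x)g(z)\,M_i(dz).$$
Here $\chi_i(x)$ indicates that subject $i$ carries a copy just before $x$. If $k$ copies are then active, $g(z)$ is $h[\cdot]$ evaluated at the failed copies, at $\delta_z-F_x$, and at $k-1$ factors $F_x$. In particular, $|g|\le2\|h\|_\infty$.

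Let $E^*$ average over the external randomization. These are pathwise integrals, so Fubini's theorem gives
$$U-\theta=\sum_i\int\beta_i\,dM_i,\qquad\beta_i=E^*(\chi_ig).\tag{6}$$
The $\beta_i$ are predictable and $\sum_i|\beta_i|\le2m\|h\|_\infty$. Put $\hat a=\sum_i\beta_i=E^*(kg)$. Since the copies are independent with law $F$, we have $E\hat a(z)=a(z)$.

By Theorem 2.2, another relay can carry $D_*$ copies on $[0,\tau]$. Those that survive occupy distinct subjects throughout. Hence $\inf_{t<\tau}Y(t)$ dominates a binomial variable with parameters $D_*$ and $S(\tau)$. The event
$$\mathcal A=\Big\{\inf_{t<\tau}Y(t)>D_*S(\tau)/2\Big\}$$
thus fails with probability at most $e^{-D_*S(\tau)/8}$.

By enlarging $A$, we may assume $D_*S(\tau)>2m$. On $\mathcal A$ no subject is critical, because $R_s(t)\ge Y(t)>m$. So $\beta_i=\hat a/Y$ for every subject at risk. The martingale isometry in (6) now gives $\operatorname{Var}U\lesssim1/D_*$. For fixed $z$, $\hat a(z)$ is itself the statistic (1) for the bounded kernel $kg(z)$. Hence also $\operatorname{Var}\hat a(z)\lesssim1/D_*$.

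With $Y_i$ the at-risk indicator, the isometry further gives
$$E(U-\theta-\mathcal L)^2=E\int_{x\le\tau}\sum_iY_i(\beta_i-a/y)^2\,d\Lambda.$$
The integrand is bounded, since $Y\le D\le y/S(\tau)$. On $\mathcal A$ it is at most
$$\frac{2(\hat a-a)^2}{Y}+\frac{2a^2(Y-y)^2}{Yy^2}.$$
Since $\operatorname{Var}Y\le y$, the total is $O(D_*^{-2})$.

Finally, $\mathcal L$ is a sum of independent centred terms of size $O(1/D_*)$. Lindeberg's theorem gives the normal limit. ∎

### Proof of Theorem 3.1: upper bound

The waiting time for an event of probability $u$ is of order $1/u$. The next lemma replaces it by a polynomial degree of order $u^{-1/2}$.

**Lemma A.2.** *For each integer $p\ge1$, there are polynomials $\pi_1,\pi_2,\dots$, nonnegative on $[0,1]$, with $\deg\pi_j\le j$ and $\pi_j(0)=0$, such that for $0<u\le1$*
$$\sum_j\pi_j(u)=1,\qquad\sum_jj^p\pi_j(u)\le A_pu^{-p/2}.$$
*The absolute values of the coefficients of $\pi_j$ sum to at most $18^j$.*

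*Proof.* For $u=\sin^2\phi$, put $\kappa_l(u)=\{\sin(l\phi)/(l\sin\phi)\}^2$. This is a polynomial in $u$ of degree $l-1$. It satisfies $\kappa_l(0)=1$, $\kappa_1\equiv1$ and
$$0\le\kappa_{2l}\le\kappa_l\le\min\{1,(l^2u)^{-1}\}.$$
Set $\pi_{p2^i}=\kappa_{2^{i-1}}^p-\kappa_{2^i}^p$ for $i\ge1$, and let the other $\pi_j$ vanish. The first sum telescopes. The second is at most
$$\sum_i(p2^i)^p\min\{1,(4^{i-1}u)^{-p}\}\le A_pu^{-p/2}.$$

Since $|\pi_j|\le1$ on $[0,1]$, its coefficients in the Chebyshev basis $T_l(1-2u)$ are at most two in absolute value. The absolute coefficients of $T_l(1-2u)$ sum to $T_l(3)\le6^l$. This gives the last claim. ∎

Take $p=2r+2$ and an integer $d$ with $\log n\lesssim d\le n/2$. A sampled subject is at risk just after $s<\tau$ with probability at least $\gamma S(s)$.

*Step 1: a nearly complete sample.* On the first $\lceil n/2\rceil$ subjects, run a relay with $n'=\lfloor\gamma n/8\rfloor$ copies on $[0,\tau]$. Always use the available subjects of lowest index, so that no unobserved censoring time is needed. Let $\rho$ be the first epoch with too few subjects, and put $\rho=\tau$ if there is none. By Lemma A.1, applied conditionally on the windows, completing the copies gives independent $Z'_1,\dots,Z'_{n'}$ with law $F$.

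We use the relative deviation inequality of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). For a class of sets with shatter coefficients $\mathbb S$, each of $\sup(P-P_n)/\sqrt P$ and $\sup(P_n-P)/\sqrt{P_n}$ exceeds $\epsilon$ with probability at most $4\mathbb S(2n)e^{-n\epsilon^2/4}$.

The at-risk events and the sets $\{X>t\}$ have linear shatter coefficients. Put $\eta=A\log n/n$ with $A$ large. Outside an event of probability $O(n^{-2r-2})$, we then have, for all $t<\tau$,
$$Y(t)\ge\gamma nS(t)/4\ \text{ if }S(t)>\eta,\qquad\#\{j:X'_j>t\}\le2n'\max\{S(t),\eta\}.$$
Outside this exceptional event, it follows that
$$\rho<\tau\ \Longrightarrow\ S(\rho)\le\eta\ \text{ and at most }2n'\eta\text{ copies are unfinished}.\tag{7}$$

*Step 2: an ideal completion.* Divide the other subjects into $d$ batches of size $\ell=\lfloor n/(2d)\rfloor$, discarding any remainder. A batch *hits* $s$ if it contains a subject at risk just after $s$. This has probability $u(s)\gtrsim\min\{1,\ell S(s)\}$.

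Let $\Gamma_s$ be the law of the exit record of the first such subject. It is obtained from independent $(L,C)\sim G(\cdot\mid L\le s<C)$ and $Z\sim F_s$, by reporting $Z$ if $X\le C$, and $C$ otherwise.

Fix a set $B$ of $m$ copies, and give each unfinished one a clock starting at $\rho$. Repeatedly take an unfinished copy with the smallest clock $s$, and draw a record from $\Gamma_s$. The copy either fails as recorded or advances its clock to $C$. Stop when no unfinished copy has its clock below $\tau$, or when at least $m-r+1$ copies have failure times no later than the smallest clock. By the definition of $r$, the value of $h$ is then determined.

Give a step taken at $s$ the random cost $j$ with probability $\pi_j(u(s))$. We claim that
$$P(\text{total cost}>d)\lesssim(nd)^{-r}.\tag{8}$$

The process can be realized by first drawing the completed values $Z'_B$. Independently, given $\rho$, each clock follows the Markov chain $s\mapsto C^*$, where $C^*$ is the censoring time drawn from $G(\cdot\mid L\le s<C)$. The conditioning event has probability at least $\gamma$. So each step increases $G(C\le s)$ by at least $\gamma/2$ with conditional probability at least $1/2$. The number of steps before reaching $\tau$ therefore has all moments bounded in terms of $\gamma$.

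Let $X^*$ be the $r$th largest lifetime in $Z'_B$, and put $\xi=S(X^*-)$. Then $P(\xi\le x)\le\binom mrx^r$. Every step is taken at some $s<X^*$, so $S(s)\ge\xi$. Lemma A.2 and the inequalities of Minkowski and Markov give
$$P(\text{total cost}>d\mid Z'_B,\rho)\lesssim d^{-p}+\min\{1,(d^2\ell\xi)^{-p/2}\}.$$
If (7) holds and any step is taken, then $\xi\le\eta$. Since $p>2r$, the probability in (8) is at most a constant times
$$n^{-2r-2}+d^{-p}\eta^r+(d^2\ell)^{-r}\lesssim(nd)^{-r}.$$

*Step 3: the estimator.* From $j$ batches we can estimate the measure $\pi_j(u(s))\Gamma_s$ without bias. The first batch supplies the point mass at its record if it hits $s$, and zero otherwise. This has mean $u(s)\Gamma_s$. Multiply it by the polynomial $\pi_j(u)/u$, with each $u^l$ replaced by a product of $l$ hit indicators from the other batches. The resulting weight is at most $18^j$ in absolute value.

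For each sequence of costs with sum at most $d$, run Step 2 with these weighted records, using fresh batches at each step. If the process stops exactly at the end of the sequence, record the value of $h$ times the product of the weights. Let $\hat h_B$ be the sum of these values. There are at most $2^d$ sequences, including the empty one. Hence
$$|\hat h_B|\le36^d\|h\|_\infty,\qquad E\hat h_B=E\{h(Z'_B);\ \text{total cost}\le d\}.$$

Let $T$ be the average of $\hat h_B$ over all $B$. By (8), its bias is $O((nd)^{-r})$.

If $B$ has no unfinished copy, then $\hat h_B=h(Z'_B)$. By (7), $T$ therefore differs from the ordinary U-statistic of $Z'_1,\dots,Z'_{n'}$ by $O(36^d\eta)$ in $L^2$. Thus
$$\operatorname{Var}T\lesssim n^{-1}+36^{2d}n^{-3/2}.$$
Choose the largest $d\le n/2$ with $36^{2d}\le(n^2v)^{1/2}$. Then $d\asymp\min\{n,\log(n^2v)\}$ and $\operatorname{Var}T\lesssim n^{-1}+(v/n)^{1/2}$. The variance is at most $v$ when $A_0$ is large. ∎

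### Proof of Theorem 3.1: lower bound

Take $t_0$ from the definition of $r$. By polarization, there are a law $Q_0$ on $\{X\le t_0\}$ and laws $Q_\pm$ on $\{X>t_0\}$ with the following property. The integral of $h$ against $r$ factors $Q_\pm$ and $m-r$ factors $Q_0$ depends on the sign. With fewer than $r$ factors $Q_\pm$, it does not. Hence, for $F^\pm=(1-q)Q_0+qQ_\pm$,
$$\Delta(q)=\theta(F^+)-\theta(F^-)$$
is a polynomial of degree at most $m$, and $|\Delta(q)|\asymp q^r$ as $q\to0$.

Put $q=\epsilon+w$ and $L=0$. Let $C=t_0$ with probability $\epsilon/q$, and $C=\infty$ otherwise. One observation has law
$$P_{w,\pm}=(1-\epsilon-w)Q_0+\epsilon\,\delta_{\rm censored}+wQ_\pm.\tag{9}$$
For $\max(m,2)\le d\le n$, set
$$\beta=\frac d{12n},\qquad\alpha=\frac\beta{d^2},\qquad\epsilon=\frac{(1-\gamma)\alpha}\gamma.$$
For large $n$, all these models with $w\in[\alpha,\beta]$ belong to $\mathcal P$.

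Let $w_0,\dots,w_d$ be the extreme points of the Chebyshev polynomial of degree $d$ on $[\alpha,\beta]$. Let $\lambda_j$ be the Lagrange coefficients that give the value at zero of every polynomial of degree at most $d$. Their signs alternate, so
$$1\le\sum_j|\lambda_j|=T_d\Big(\frac{\beta+\alpha}{\beta-\alpha}\Big)\le6.$$
Also
$$\Big|\sum_j\lambda_j\Delta(\epsilon+w_j)\Big|=|\Delta(\epsilon)|\asymp(nd)^{-r}.\tag{10}$$

Put $\mu=\sum_j\lambda_j(P_{w_j,+}^{\otimes n}-P_{w_j,-}^{\otimes n})$, and expand the product laws in powers of $w$. The constant terms cancel. The terms of degrees $1,\dots,d$ are annihilated by the $\lambda_j$. The term of degree $l>d$ has total variation at most $\binom nl(2\beta)^l\le2^{-l}$. Consequently,
$$\|\mu\|\le12\cdot2^{-d},\qquad\mu=0\ \text{ if }d=n.\tag{11}$$

Suppose that $T$ has worst-case bias $b\le1$ and variance at most $v$. By (10),
$$(nd)^{-r}\lesssim b+\Big|\int T\,d\mu\Big|.$$
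The integral vanishes if $d=n$. Otherwise it is $O(2^{-d/2}(1+v)^{1/2})$, by the Cauchy–Schwarz inequality. Take $d=\min\{n,\lceil A\log(n^2v)\rceil\}$ with $A$ large. The integral is then negligible, and $b\gtrsim(nd)^{-r}$.

An unbiased estimator at one sample size would give one at every larger size, so none exists. ∎

**Remark A.1.** Let $\tau<\infty$ and $h=1\{X>\tau\}$. In (9), take $Q_+$ beyond $\tau$ and $Q_-$ on $(t_0,\tau]$. The two means of the Kaplan–Meier estimator differ by $q-\epsilon(1-w)^{n-1}$, while the parameters differ by $q$. With $\epsilon\asymp w\asymp1/n$, one of the biases is at least of order $1/n$.

### Proof of Corollary 3.1

For the upper bound, average the estimators of Theorem 3.1. The mean squared error is at most a constant times $v/K+b_n(v)^2$. Take $v=A_0/n$ if $K\le n^{8r}$. Otherwise take $v=\sqrt K$, so that $v/K\le n^{-4r}$.

The lower bound $(Kn)^{-1/2}$ is the usual two-point bound for identical centres with complete data. It applies because $\theta$ has a nonzero derivative along some line of laws.

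Now let $d=\min\{n,\lceil A\log(Kn)\rceil\}$. We may assume $(nd)^{-r}\ge(Kn)^{-1/2}$. Normalize the positive and negative parts of
$$\sum_j\lambda_j\big(\delta_{(w_j,+)}-\delta_{(w_j,-)}\big)$$
to obtain two priors, and draw the centres independently from either one. By (11), the two laws of the data are within total variation distance $1/4$. By (10), the prior means of the target differ by order $(nd)^{-r}$.

Under either prior, the target has standard deviation $O(d/(n\sqrt K))$, since $q\lesssim d/n$. For large $n$, this is negligible against $(nd)^{-r}$. Indeed, if $d\le n^{1/4}$, it is $O(n^{-1/4}(Kn)^{-1/2})$. Otherwise $K$ grows faster than every power of $n$.

An estimator with error below a small multiple of $(nd)^{-r}$ would therefore distinguish the two laws with small error probabilities. This contradicts the total variation bound. ∎

## References

Beals, R., Buhrman, H., Cleve, R., Mosca, M. and de Wolf, R. (2001). Quantum lower bounds by polynomials. *Journal of the ACM*, 48, 778–797.

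Blackwell, D. (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24, 265–272.

Bose, A. and Sen, A. (2002). Asymptotic distribution of the Kaplan–Meier U-statistics. *Journal of Multivariate Analysis*, 83, 84–123.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 323–375.

Boyer, M., Brassard, G., Høyer, P. and Tapp, A. (1998). Tight bounds on quantum searching. *Fortschritte der Physik*, 46, 493–505.

Conca, A. and Herzog, J. (2003). Castelnuovo–Mumford regularity of products of ideals. *Collectanea Mathematica*, 54, 137–152.

Datta, S., Bandyopadhyay, D. and Satten, G. A. (2010). Inverse probability of censoring weighted U-statistics for right-censored data with an application to testing hypotheses. *Scandinavian Journal of Statistics*, 37, 680–700.

Efron, B. (1967). The two sample problem with censored data. *Proceedings of the Fifth Berkeley Symposium*, 4, 831–853.

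Fernández, T. and Rivera, N. (2020). Kaplan–Meier V- and U-statistics. *Electronic Journal of Statistics*, 14, 1872–1916.

Goel, P. K. (1988). Comparison of experiments and information in censored data. In *Statistical Decision Theory and Related Topics IV*, Vol. 2. Springer, New York.

Halmos, P. R. (1946). The theory of unbiased estimation. *Annals of Mathematical Statistics*, 17, 34–43.

Hansen, O. H. and Torgersen, E. N. (1974). Comparison of linear normal experiments. *Annals of Statistics*, 2, 367–373.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19, 293–325.

Hong, Y., Meeker, W. Q. and McCalley, J. D. (2009). Prediction of remaining life of power transformers based on left truncated and right censored lifetime data. *Annals of Applied Statistics*, 3, 857–879.

Kaplan, E. L. and Meier, P. (1958). Nonparametric estimation from incomplete observations. *Journal of the American Statistical Association*, 53, 457–481.

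Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 221–253.

Stute, W. (1994). The bias of Kaplan–Meier integrals. *Scandinavian Journal of Statistics*, 21, 475–484.

Stute, W. and Wang, J.-L. (2008). The central limit theorem under random truncation. *Bernoulli*, 14, 604–622.

Sudheesh, K. K., Anjana, S. and Xie, M. (2021). U-statistics for left truncated and right censored data. arXiv:2111.07152.

Tsai, W.-Y., Jewell, N. P. and Wang, M.-C. (1987). A note on the product-limit estimator under right censoring and left truncation. *Biometrika*, 74, 883–886.

Turnbull, B. W. (1976). The empirical distribution function with arbitrarily grouped, censored and truncated data. *Journal of the Royal Statistical Society B*, 38, 290–295.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62, 3702–3720.

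Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
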